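\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\St}{\mathbb{A}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\spn}{span}

\title{\textbf{Optimal Worst-Case Conditioning of Local Hierarchical Bases at High Contrast}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well conditioned a locally supported hierarchical basis can be for a diffusion problem with a rough symmetric coefficient of contrast $\beta$. We consider bases of the $\mathcal Q_1$ finite element space on the unit cube in dimension $d\ge2$, with at most $2^{d\ell}$ functions up to level $\ell$ and supports in patches of $m$ element layers. Let $m$ exceed a dimensional constant and let the mesh be sufficiently fine. Then the smallest attainable condition number of the stiffness matrix, in the worst case over the coefficient, is of order $1+\beta/m^{2d/(d-1)}$. It is of order $1+\beta/m^2$ if the functions of each level must have vanishing element means on the preceding mesh, as they do for gamblets and for the Hierarchical Super-Localized Orthogonal Decomposition. All constants depend only on $d$. The lower bounds are produced by parallel high-contrast channels. The upper bounds are existence results that hold for every coefficient, with no logarithmic factor in the mesh size or the contrast.
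\end{abstract}

\noindent\textbf{Keywords:} hierarchical basis, high contrast, condition number, superlocalization, lower bounds, sparse compression\\[1ex]
\textbf{AMS subject classifications:} 65N12, 65N30, 65N55

\section{Introduction}

Let $\Omega=(0,1)^d$ with $d\ge2$, and let $f\in L^2(\Omega)$. We study the diffusion problem of finding $u\in H_0^1(\Omega)$ with
\begin{equation}\label{eq:pde}
a(u,v):=\int_\Omega(\Ab\nabla u)\cdot\nabla v\dx=(f,v)_{L^2(\Omega)}\qquad\text{for all }v\in H^1_0(\Omega).
\end{equation}
The coefficient $\Ab\in L^\infty(\Omega,\mathbb R^{d\times d})$ is symmetric and is normalized so that
\begin{equation}\label{eq:contrast}
|\xi|^2\le(\Ab(x)\xi)\cdot\xi\le\beta|\xi|^2\qquad\text{for almost all }x\in\Omega\text{ and all }\xi\in\mathbb R^d.
\end{equation}
The number $\beta\ge1$ is called the \emph{contrast}.

The Localized Orthogonal Decomposition \cite{MP} and its superlocalized variant \cite{HP} approximate \eqref{eq:pde} by problem-adapted functions supported in patches of $m$ layers of coarse elements. Their multilevel counterparts are the gamblets of Owhadi \cite{Owh}, the basis of Feischl and Peterseim \cite{FP}, and the Hierarchical Super-Localized Orthogonal Decomposition (HSLOD) of Garay, Mohr, Peterseim and Zimmer \cite{HSLOD}. In all three, the functions of a level have vanishing means on the elements of the preceding mesh. The stiffness matrix is nearly block diagonal, and a sparse approximation of the solution operator is obtained by inverting its blocks iteratively. The sparsity of the result therefore depends on both $m$ and the condition numbers of the blocks.

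The bounds for these condition numbers in \cite{Owh,FP,HSLOD} are independent of the mesh size, but they depend on $\beta$ and do not improve as $m$ grows. In the channel experiments of \cite[Section~5.2]{HSLOD}, a patch order growing like $\log\beta$ gives optimal error rates. Yet the blocks whose mesh size is near the channel width become ill conditioned, with values up to $1.7\cdot10^6$ for $\beta=10^5$. Such growth could be caused by the particular construction, by the vanishing means, or by locality itself.

Other work obtains robustness in the contrast from geometric assumptions \cite{PS} or from local spectral enrichment \cite{GE,SDH,CEL}. Multilevel spectral methods yield preconditioners rather than bases. They are independent of the number of levels for suitable recursive cycles \cite{Wil}, while the bound for the additive method in \cite{BSSS} grows exponentially with that number. The decay of Cholesky factors proved in \cite{SSO} allows gamblets to be orthonormalized approximately, on patches that grow logarithmically under refinement. For $\Ab$-harmonic functions on a single patch, Hauck, Ma and Peterseim \cite{HMP} recently proved the $n$-width bound $\exp(-c\,n^{1/(d-1)}/\sqrt\beta)$; see also \cite{BL,Jin}. Ye \cite{Ye} gives a lower bound for the error of methods that inspect the coefficient only locally. To our knowledge, the best conditioning that a local hierarchical basis can achieve has not been determined.

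In this paper we determine it up to constants that depend only on $d$. For $m$ above a dimensional constant and a sufficiently fine mesh, the best condition number of a hierarchical basis of the finite element space, in the worst case over \eqref{eq:contrast}, is of order
\begin{equation}\label{eq:laws}
1+\frac{\beta}{m^{2}}\quad\text{with vanishing means},\qquad
1+\frac{\beta}{m^{2d/(d-1)}}\quad\text{without this requirement}
\end{equation}
(Theorem~\ref{thm:main}). Within the design of HSLOD, bounded condition numbers thus require $m\gtrsim\sqrt\beta$ in the worst case, and superlocalization cannot lower this threshold. For general bases the threshold is $\beta^{1/4}$ in two dimensions and $\beta^{1/3}$ in three. The lower bounds also cover truncated hierarchies that resolve the channels stably, and they carry over to the diagonal blocks when the levels are quasi-orthogonal.

Several ideas come from earlier work. Counting channels against coarse functions is familiar from domain decomposition \cite{GE}. Our first construction uses the subspace iteration of \cite{KY,KPY}. The second uses the determinant argument of Li and Wang \cite{LW} in the form given in \cite{HMP}, and it forms wavelets on a tree of cubes in the manner of \cite{Alp,TW}. Both orthogonalize along an ordering, as a Cholesky factorization does \cite{SSO}. The main new device, in the second construction, prevents errors from accumulating over the levels: we raise the local accuracy only near the faces of coarser cubes, and away from these faces the interaction between levels vanishes exactly.

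Section~\ref{sec:bases} defines the classes of bases, and Section~\ref{sec:lower} proves the lower bounds. The two constructions are given in Section~\ref{sec:upper}. Section~\ref{sec:optimal} derives \eqref{eq:laws} and a compressed solution operator. The determinant argument is in Appendix~\ref{app}.

\section{Local hierarchical bases}\label{sec:bases}

This section fixes the notation and isolates the properties of the HSLOD basis on which our results depend. Throughout, $c$ and $C$, with or without subscripts, denote positive constants that depend only on $d$.

\subsection{Meshes and finite element functions}

For $\ell\ge0$, let $\T_\ell$ be the Cartesian mesh of $\Omega$ consisting of $N_\ell=2^{d\ell}$ closed cubes of side $H_\ell=2^{-\ell}$. Let $\Pi_\ell$ be the $L^2$-projection onto the piecewise constants $\mathbb Q^0(\T_\ell)$. We fix a fine mesh size $h=H_J$ with $J\ge2$ and write $V_h\subset H_0^1(\Omega)$ for the $\mathcal Q_1$ finite element space on $\T_J$. Its functions are extended by zero to $\mathbb R^d$. For a union $G$ of fine elements, $V(G)$ is the space of all $v\in V_h$ that vanish outside $G$.

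The energy norm is $\|\cdot\|_a$, and $a_D$ and $\|\cdot\|_{a,D}$ refer to integration over $D\cap\Omega$. In $V_h$, orthogonality, adjoints and operator norms refer to $a$, and $P_X$ is the orthogonal projection onto a subspace $X$.

We use three elementary facts. First, a function with mean zero on a cube $K$ of side $t$ satisfies $\|v\|_{L^2(K)}\le(t/\pi)\|\nabla v\|_{L^2(K)}$. Second, if $p$ has degree at most two in each variable on $K\in\T_J$, then scaling shows that its nodal interpolant satisfies
\begin{equation}\label{eq:interp}
\|I_hp\|_{L^2(K)}\le C\|p\|_{L^2(K)},\qquad\|\nabla I_hp\|_{L^2(K)}\le C\|\nabla p\|_{L^2(K)}.
\end{equation}
Third, each $K\in\T_\ell$ with $\ell<J$ carries a bubble $b_K\in V(K)$ with mean one on $K$ and $|\nabla b_K|\le C/H_\ell$, namely a multiple of the hat function of $\T_{\ell+1}$ at the center of $K$. In particular,
\begin{equation}\label{eq:onto}
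\Pi_\ell V_h=\mathbb Q^0(\T_\ell)\qquad\text{for }\ell<J.
\end{equation}

\subsection{The two classes of bases}

As in \cite{HSLOD}, a \emph{patch of order $m\ge1$ on level $\ell\ge1$} consists of the points of $\Ob$ within distance $mH_{\ell-1}$ of an element of $\T_{\ell-1}$. Distances are taken in the maximum norm, so the sides of such a patch are at most $3mH_{\ell-1}$. The only patch on level $0$ is $\Ob$.

\begin{definition}\label{def:basis}
A linearly independent family $\B=\B_0\cup\dots\cup\B_L\subset V_h$ is an \emph{$m$-local hierarchical basis} if, for every $\ell$,
\begin{enumerate}
\item[(i)] $\#\B_0+\dots+\#\B_\ell\le N_\ell$;
\item[(ii)] each $\varphi\in\B_\ell$ vanishes outside some patch of order $m$ on level $\ell$.
\end{enumerate}
Empty levels are allowed. The basis is \emph{complete} if it spans $V_h$. It has \emph{vanishing means} if $\Pi_{\ell-1}\varphi=0$ for all $\ell\ge1$ and $\varphi\in\B_\ell$.
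\end{definition}

We write $\St=(a(\varphi,\varphi'))_{\varphi,\varphi'\in\B}$ for the stiffness matrix and $\kappa(\St)$ for its spectral condition number. No normalization is imposed, and the functions may depend on $\Ab$ in any way. The HSLOD basis with $H_0=1$ is $m$-local and has vanishing means \cite[Section~3.2]{HSLOD}.

In practice the hierarchy is truncated before it reaches the fine mesh. To cover this case, we call $\B$ \emph{$\gamma$-stable} if for every $u\in V_h$ there is $\hat u\in\spn\B$ with
\begin{equation}\label{eq:gamma}
\Pi_L\hat u=\Pi_Lu\qquad\text{and}\qquad\|\hat u\|_a\le\gamma\|u\|_a.
\end{equation}
A complete basis is $1$-stable, and its $L$ can be increased at will by appending empty levels.

\begin{remark}
The ideal space approximated by HSLOD is $\mathcal V_L=V_h\ominus(V_h\cap\ker\Pi_L)$. The first condition in \eqref{eq:gamma} says that $P_{\mathcal V_L}\hat u=P_{\mathcal V_L}u$. Suppose that $\#\B=\dim\mathcal V_L$ and that every $v\in\spn\B$ is within distance $\frac12\|v\|_a$ of $\mathcal V_L$. Then $P_{\mathcal V_L}$ maps $\spn\B$ bijectively onto $\mathcal V_L$ with an inverse of norm at most $2$, so $\B$ is $2$-stable. Thus \eqref{eq:gamma} only asks for a moderate relative localization error.
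\end{remark}

\begin{remark}\label{rem:blocks}
Let $\check\St$ be the block diagonal part of $\St$, with level blocks $\St_{\ell\ell}$. Let $\Theta$ be the ratio of the extreme eigenvalues of $\check\St^{-1}\St$, which is close to one for quasi-orthogonal levels. Multiply each level by a scalar so that the largest eigenvalue of its block is one. The rescaled basis has condition number at most $\Theta\max_\ell\kappa(\St_{\ell\ell})$. Rescaling preserves all the properties above. Hence our lower bounds for $\kappa(\St)$ are also lower bounds for $\Theta\max_\ell\kappa(\St_{\ell\ell})$.
\end{remark}

\section{Lower bounds for high-contrast channels}\label{sec:lower}

A function that is constant along a channel can have small energy. If it is assembled from short pieces, however, each piece has energy proportional to $\beta$. In this section we show that the coarse levels cannot represent all such functions, so that short pieces have to be used.

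\subsection{The channel coefficient}

Let $\varepsilon$ be a power of two with $h\le\varepsilon\le\frac18$. For $z=(z_2,\dots,z_d)\in\{0,\dots,\frac1{4\varepsilon}-1\}^{d-1}$, define the channel
\[
\Sigma_z=\big[\tfrac14,\tfrac34\big]\times\prod_{i=2}^d\big[(4z_i+1)\varepsilon,(4z_i+2)\varepsilon\big].
\]
There are $M=(4\varepsilon)^{1-d}$ channels, and $\Sigma$ denotes their union. Throughout this section,
\begin{equation}\label{eq:channel}
\Ab=\beta\,\mathbf I\ \text{ in }\Sigma,\qquad\Ab=\mathbf I\ \text{ in }\Omega\setminus\Sigma.
\end{equation}
Let $\phi_1$ be the trapezoidal function that equals one on $[\frac14,\frac34]$ and has support $[0,1]$. Let $\phi_2$ be the one that equals one on $[1,2]$ and has support $[0,3]$. The function
\[
u_z(x)=\phi_1(x_1)\prod_{i=2}^d\phi_2(x_i/\varepsilon-4z_i)
\]
belongs to $V_h$, equals one on $\Sigma_z$ and vanishes on the other channels. Its gradient vanishes in $\Sigma$ and satisfies $|\nabla u_z|^2\le d\varepsilon^{-2}$. Its support has measure $(3\varepsilon)^{d-1}$. Therefore
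\begin{equation}\label{eq:uz}
\|u_z\|_a^2\le C\varepsilon^{d-3},
\end{equation}
independently of $\beta$.

For $v\in\spn\B$, let $v_{>\ell}$ be the part of its expansion that belongs to the levels above $\ell$. The next lemma shows that this part is small on the channels unless $\kappa(\St)$ is large.

\begin{lemma}\label{lem:fine}
Let $\B$ be an $m$-local hierarchical basis, and let $\rho:=3mH_\ell<\frac14$. Then
\[
\|v_{>\ell}\|_{L^2(\Sigma)}^2\le\frac{8\rho^2}{\beta}\,\kappa(\St)\,\|v\|_a^2\qquad\text{for all }v\in\spn\B.
\]
\end{lemma}

\begin{proof}
Assign each function of a level above $\ell$ to one slab $\{i\rho\le x_1\le(i+2)\rho\}$, $i\in\mathbb Z$, that contains its support. This splits $v_{>\ell}$ into partial sums $v_i$.

The slabs are narrower than the length of a channel. Hence, on a line in the direction $x_1$, the intersection of the $i$-th slab with a channel is empty or is a segment of length at most $2\rho$ with an endpoint at which $v_i$ vanishes. Integration from this endpoint gives
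\[
\|v_i\|_{L^2(\Sigma)}^2\le4\rho^2\|\partial_1v_i\|_{L^2(\Sigma)}^2\le4\rho^2\beta^{-1}\|v_i\|_a^2.
\]
If $\mathbf c$ is the coefficient vector of $v$, then $\sum_i\|v_i\|_a^2\le\lambda_{\max}(\St)\|\mathbf c\|_2^2\le\kappa(\St)\|v\|_a^2$. The claim follows because almost every point lies in two slabs.
\end{proof}

\subsection{Arbitrary bases}

We compare the number of channels with the number of coarse functions that meet a cross section.

\begin{theorem}\label{thm:lower}
Let $\Ab$ be given by \eqref{eq:channel}, and let $\varepsilon\,m^{d/(d-1)}\le2^{-13}$. Every $\gamma$-stable $m$-local hierarchical basis with $H_L\le\varepsilon$ satisfies
\[
\kappa(\St)\ge\frac{c\,\beta}{\gamma^2\,m^{2d/(d-1)}}.
\]
\end{theorem}

\begin{proof}
Choose $\ell$ such that
\[
4\varepsilon(48m)^{1/(d-1)}\le H_\ell<8\varepsilon(48m)^{1/(d-1)}.
\]
Then $\rho=3mH_\ell\le1152\,\varepsilon\,m^{d/(d-1)}<\frac14$, and $0<\ell<L$. Fix a supporting patch for each basis function. Let $n(t)$ be the number of functions of the levels $0,\dots,\ell$ whose patch meets the hyperplane $\{x_1=t\}$. By Definition~\ref{def:basis},
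\begin{equation}\label{eq:slice}
\int_0^1n(t)\,\mathrm dt\le\sum_{k=0}^\ell6mH_kN_k\le12\,m\,H_\ell^{1-d}\le\frac M4.
\end{equation}

Let $\hat u_z$ correspond to $u_z$ as in \eqref{eq:gamma}, and put $r_z=\Pi_L\big((\hat u_z)_{>\ell}\big)$. Channels and patches are unions of elements of $\T_L$. For almost every $t\in(\frac14,\frac34)$, we therefore have two facts about restrictions to $\Sigma^t=\Sigma\cap\{x_1=t\}$. The $M$ functions $\Pi_Lu_z$ are orthogonal in $L^2(\Sigma^t)$, with squared norm $\varepsilon^{d-1}$. The functions $\Pi_Lu_z-r_z$ lie in a common subspace of dimension at most $n(t)$.

The squared distances of $M$ orthonormal vectors from a subspace of dimension $n$ add up to at least $M-n$. Integrating over $t$ and using \eqref{eq:slice}, we obtain
\[
\sum_z\|r_z\|_{L^2(\Sigma)}^2\ge\varepsilon^{d-1}\int_{1/4}^{3/4}(M-n(t))\,\mathrm dt\ge\tfrac14M\varepsilon^{d-1}.
\]
On the other hand, $\Pi_L$ is a contraction in $L^2(\Sigma)$. By Lemma~\ref{lem:fine} and \eqref{eq:uz}, the left-hand side is at most $CM\rho^2\beta^{-1}\kappa(\St)\gamma^2\varepsilon^{d-3}$. Thus $\kappa(\St)\ge c\beta\gamma^{-2}(\varepsilon/\rho)^2$, which is the assertion.
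\end{proof}

\subsection{Bases with vanishing means}

Vanishing means force the coarse levels to reproduce element averages. These averages cannot distinguish two channels that pass through the same elements, and a stronger bound results.

\begin{theorem}\label{thm:lower0}
Let $\Ab$ be given by \eqref{eq:channel}, and let $\varepsilon m\le2^{-7}$. Every $\gamma$-stable $m$-local hierarchical basis with vanishing means and $H_L\le\varepsilon$ satisfies
\[
\kappa(\St)\ge\frac{c\,\beta}{\gamma^2m^2}.
\]
\end{theorem}

\begin{proof}
Choose $\ell$ with $H_\ell=8\varepsilon$, so that $\rho=24m\varepsilon<\frac14$. The projection $\Pi_\ell$ annihilates all levels above $\ell$. By \eqref{eq:onto} and \eqref{eq:gamma}, it maps $\spn(\B_0\cup\dots\cup\B_\ell)$ onto $\mathbb Q^0(\T_\ell)$. This span has dimension at most $N_\ell$, so the map is injective. Consequently $v=v_{>\ell}$ for every $v\in\spn\B$ with $\Pi_\ell v=0$.

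Take $z=(0,\dots,0)$, $z'=(1,0,\dots,0)$ and $u=u_z-u_{z'}$. The two functions are translates of each other in the direction $x_2$, and both are supported in $[0,1]\times[0,H_\ell]^{d-1}$. Hence $\Pi_\ell u=0$, and the function $\hat u$ from \eqref{eq:gamma} satisfies $\hat u=\hat u_{>\ell}$. Lemma~\ref{lem:fine} and \eqref{eq:uz} give
\[
\varepsilon^{d-1}=\|\Pi_Lu\|_{L^2(\Sigma)}^2\le\|\hat u\|_{L^2(\Sigma)}^2\le C(m\varepsilon)^2\beta^{-1}\kappa(\St)\gamma^2\varepsilon^{d-3}.\qedhere
\]
\end{proof}

\begin{remark}
The proof remains valid if all channels except $\Sigma_z$ and $\Sigma_{z'}$ are removed. Pairs of nearby parallel channels also occur in the test coefficient of \cite[Section~5.2]{HSLOD}. Theorem~\ref{thm:lower0} and Remark~\ref{rem:blocks} agree qualitatively with the growth reported there, although our constants do not cover the parameters of that experiment.
\end{remark}

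\section{Construction of well-conditioned bases}\label{sec:upper}

We now construct complete bases with $\kappa(\St)\le3$ for an arbitrary coefficient. In each of the two classes, the required patch order is, up to a constant, the smallest one that Section~\ref{sec:lower} permits.

\subsection{A basis with vanishing means}\label{sec:haar}

Put $U_{-1}=V_h$, $U_\ell=V_h\cap\ker\Pi_\ell$ for $0\le\ell<J$, and $U_J=\{0\}$. The ideal level spaces $Y_\ell=U_{\ell-1}\ominus U_\ell$, $0\le\ell\le J$, form an orthogonal decomposition of $V_h$.

Let $\nu$ be the power of two in $[\sqrt\beta,2\sqrt\beta)$. For $1\le\ell\le J$, let $\mathcal M_\ell$ be the Cartesian mesh of size $s_\ell=\min\{1,\nu H_{\ell-1}\}$. Its hat functions $\eta_y$, including those at boundary vertices, form a partition of unity with supports $\omega_y$. For a union $G$ of elements of $\mathcal M_\ell$, define
\[
Z_\ell(G)=\begin{cases}\{v\in U_{\ell-1}:\Pi_\ell v=0\text{ outside }G\},&\ell<J,\\ U_{J-1}\cap V(G),&\ell=J,\end{cases}
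\qquad
E_{\ell,G}=I-2^{-d}\sum_yP_{Z_\ell(G)\cap V(\omega_y)}.
\]
Then $Z_\ell(\emptyset)=U_\ell$ and $Z_\ell(\Ob)=U_{\ell-1}$. An application of $E_{\ell,G}$ enlarges a support by a distance of at most $2s_\ell$.

\begin{lemma}\label{lem:schwarz}
The operator $E_{\ell,G}$ is self-adjoint and equals the identity on $Z_\ell(G)^\perp$. Its norm on $Z_\ell(G)$ is at most $\theta$, where $\theta\in(0,1)$ depends only on $d$.
\end{lemma}

\begin{proof}
The first statement is immediate. Write $P_y$ for the projections in the sum. Since $\|P_yv\|_a\le\|v\|_{a,\omega_y}$, we have $0\le E_{\ell,G}\le I$. It suffices to split each $v\in Z_\ell(G)$ as
\begin{equation}\label{eq:split}
v=\sum_yv_y,\qquad v_y\in Z_\ell(G)\cap V(\omega_y),\qquad\sum_y\|v_y\|_a^2\le C\|v\|_a^2.
\end{equation}
Indeed, $\|v\|_a^2=\sum_ya(P_yv,v_y)$ then yields $\|v\|_a^2\le C\sum_y\|P_yv\|_a^2$.

If $s_\ell=1$, then $\omega_y=\Ob$ and \eqref{eq:split} is trivial. Otherwise let $\ell'=\min\{\ell,J-1\}$ and $\bar\eta_y=\Pi_{\ell-1}\eta_y$, and set
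\[
r_y=I_h(\eta_yv)-\bar\eta_yv,\qquad v_y=I_h(\eta_yv)-\sum_{K\in\T_{\ell'}}(\Pi_{\ell'}r_y)|_K\,b_K.
\]
These functions add up to $v$ and satisfy $\Pi_{\ell'}v_y=\bar\eta_y\Pi_{\ell'}v$. Moreover, $v_y$ vanishes on every element of $\T_{\ell-1}$ on which $\eta_y$ or $v$ vanishes. Thus $v_y\in Z_\ell(G)\cap V(\omega_y)$.

On $T\in\T_{\ell-1}$ we have $|\eta_y-\bar\eta_y|+H_{\ell-1}|\nabla\eta_y|\le C/\nu$, and $v$ has mean zero. By \eqref{eq:interp} and the Poincar\'e inequality,
\[
\|\nabla(v_y-\bar\eta_yv)\|_{L^2(T)}\le\|\nabla r_y\|_{L^2(T)}+CH_{\ell-1}^{-1}\|r_y\|_{L^2(T)}\le C\nu^{-1}\|\nabla v\|_{L^2(T)}.
\]
Since $\nu\ge\sqrt\beta$, this gives $\|v_y\|_{a,T}\le C\|v\|_{a,T}$. Each $T$ lies in $2^d$ of the sets $\omega_y$, and \eqref{eq:split} follows.
\end{proof}

We use these iterations twice: first to localize an orthonormal basis of each level, and then to damp the localization error on all finer levels.

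\begin{theorem}\label{thm:upper0}
If \eqref{eq:contrast} holds and $m\ge C_0\sqrt\beta$, there is a complete $m$-local hierarchical basis with vanishing means and $\kappa(\St)\le3$.
\end{theorem}

\begin{proof}
Let $\B_0$ consist of a unit vector spanning $Y_0$. For $\ell\ge1$, order the elements of $\mathcal M_\ell$. For $Q\in\mathcal M_\ell$, let $G$ be the union of its predecessors, and put
\[
Z_Q=Z_\ell(G\cup Q)\ominus Z_\ell(G),\qquad D_Q^{(p)}=E_{\ell,G}^p-E_{\ell,G\cup Q}^p\qquad(p\ge1).
\]
Then $Y_\ell=\bigoplus_QZ_Q$ orthogonally, and $\|D_Q^{(p)}-P_{Z_Q}\|\le2\theta^p$ by Lemma~\ref{lem:schwarz}. The operators $E_{\ell,G}$ and $E_{\ell,G\cup Q}$ differ only in the terms with $\omega_y\supset Q$. By the identity $A^p-B^p=\sum_{i<p}A^i(A-B)B^{p-1-i}$, the range of $D_Q^{(p)}$ consists of functions in $U_{\ell-1}$ supported within distance $2ps_\ell$ of $Q$.

Abbreviate $E_k=E_{k,\Ob}$. Define a linear map $\Psi$ on $V_h$ as the identity on $Y_0$ and by
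\[
\Psi w=E_J^p\cdots E_{\ell+1}^pD_Q^{(p)}w\qquad\text{for }w\in Z_Q,\ Q\in\mathcal M_\ell.
\]
This function lies in $U_{\ell-1}$. It is supported within distance $2p\sum_{k\ge\ell}s_k\le4p\nu H_{\ell-1}$ of $Q$.

To estimate $I-\Psi$, let $w=\sum_Qw_Q\in Y_\ell$ with $w_Q\in Z_Q$, and consider
\[
e_\ell:=\sum_Q\big(w_Q-D_Q^{(p)}w_Q\big)=\sum_{q\ge p}\sum_Q\big(D_Q^{(q+1)}-D_Q^{(q)}\big)w_Q.
\]
For fixed $q$, the terms have norm at most $4\theta^q\|w_Q\|_a$, and at most $Cq^d$ of their supports contain a given point. Hence
\[
\|e_\ell\|_a\le\alpha_p\|w\|_a,\qquad\alpha_p:=C\sum_{q\ge p}q^{d/2}\theta^q.
\]
Put $e_k=E_k^pe_{k-1}$ for $k>\ell$. These operators fix $w$, because $w\perp U_\ell$. Thus $e_J=w-\Psi w\in U_{\ell-1}$. The projection $P_{U_{k-1}}$ commutes with the contractions $E_k,\dots,E_J$, so
\[
\|P_{U_{k-1}}e_J\|_a\le\|P_{U_{k-1}}e_k\|_a\le\theta^p\|P_{U_{k-2}}e_{k-1}\|_a\le\dots\le\theta^{p(k-\ell)}\alpha_p\|w\|_a.
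\]
The block of $I-\Psi$ from $Y_\ell$ to $Y_k$ therefore vanishes for $k<\ell$ and has norm at most $\theta^{p(k-\ell)}\alpha_p$ for $k\ge\ell$. It follows that $\|I-\Psi\|\le\alpha_p/(1-\theta^p)\le\frac14$ for some $p$ depending only on $d$.

Let $\B_\ell$ be the image under $\Psi$ of orthonormal bases of the spaces $Z_Q$, $Q\in\mathcal M_\ell$. We obtain a basis of $V_h$ with vanishing means and $\kappa(\St)\le(5/3)^2<3$. Condition (i) holds because $U_\ell$ has codimension at most $N_\ell$. Condition (ii) holds for $m\ge(4p+1)\nu$.
\end{proof}

\subsection{An ordered decomposition of $V_h$}\label{sec:ordered}

To reach smaller patches, we adapt the level spaces themselves to the coefficient. This construction uses only the local contrast. Let $\varepsilon\in\{H_0,\dots,H_J\}$ and $\Gamma\ge1$ be such that, on each element $K$ of the mesh of size $\varepsilon$, the eigenvalues of $\Ab$ lie in an interval $[\alpha_K,\Gamma\alpha_K]$. We set
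\begin{equation}\label{eq:Lambda}
\Lambda=\max\{\varepsilon^{-1},\sqrt\Gamma\}.
\end{equation}
One can always take $\Lambda=\sqrt\beta$. If $\Ab$ is scalar and piecewise constant on the mesh of size $\varepsilon$, one can take $\Lambda=\varepsilon^{-1}$ for any contrast.

Let $\D_g=\T_{2g}$ be the cubes of \emph{generation} $g$, for $0\le g\le g^*:=\lfloor J/2\rfloor$. Each cube with $g<g^*$ has $4^d$ children, and $\hat Q$ denotes the parent of $Q$. Cubes with $0<g<g^*$ are called \emph{intermediate}; their side is at least $4h$. We write $\lambda Q$ for the concentric dilation of $Q$.

Order the children of each cube, and order each generation lexicographically. Let $\Omega_{<Q}$ be the union of the predecessors of $Q$ in its generation, put $\Omega_{\le Q}=\Omega_{<Q}\cup Q$, and define
\[
X_Q=V(\Omega_{\le Q})\ominus V(\Omega_{<Q}),\qquad P_Q=P_{X_Q}.
\]
Then $X_{\Ob}=V_h$, and $X_Q$ is the orthogonal sum of the spaces of its children. Hence $X_Q\perp X_R$ unless one of the two cubes contains the other. Also $V(Q)\subset X_Q$, since $Q\cap\Omega_{<Q}$ has measure zero. Finally, $\dim X_Q$ is at most the number of fine nodes in $Q$, and thus at most $3^d$ for $Q\in\D_{g^*}$.

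Let $Q\in\D_g$, and let $G\subset3Q$ be a union of cubes of $\D_g$. We define
\[
\Hc_G(Q)=\{u\in V_h:\ u=0\text{ in }3Q\setminus G\ \text{ and }\ u\perp V(G)\}.
\]
A function is \emph{$Q$-harmonic} if it belongs to one of these at most $2^{3^d}$ spaces. Up to few directions, such functions have little energy near $Q$, whereas functions in $X_Q$ have little energy away from $Q$. The following lemma, proved in Appendix~\ref{app}, makes this precise.

\begin{lemma}\label{lem:layers}
Let $Q$ be intermediate and $0<\delta\le1$. Let $(\Hc,D)$ be either $(\Hc_G(Q),2Q)$ or $(X_Q,\mathbb R^d\setminus2Q)$. Then $\|u\|_{a,D}\le\delta\|u\|_a$ on a subspace of $\Hc$ of codimension at most $C(\Lambda\log(e/\delta))^{d-1}$.
\end{lemma}

\begin{lemma}\label{lem:F}
Let $Q$ be intermediate and $0<\delta\le1$. There is a subspace $F_Q^{\mathrm{har}}(\delta)\subset X_Q\ominus V(Q)$ of dimension at most $C(\Lambda\log(e/\delta))^{d-1}$ such that
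\[
|a(u,w)|\le\delta\|u\|_a\|w\|_a
\]
for all $Q$-harmonic $u$ and all $w\in X_Q\ominus F_Q^{\mathrm{har}}(\delta)$.
\end{lemma}

\begin{proof}
Fix $G$. Apply both cases of Lemma~\ref{lem:layers} with tolerance $\delta/2$. This gives subspaces $\Hc'\subset\Hc_G(Q)$ and $X'\subset X_Q$ of codimension at most $n\le C(\Lambda\log(e/\delta))^{d-1}$. Splitting $a(u,w)$ into integrals over $2Q$ and its complement shows that $\|P_{X'}P_{\Hc'}\|\le\delta$.

The map $P_Q:\Hc_G(Q)\to X_Q$ differs from $P_{X'}P_{\Hc'}$ by an operator of rank at most $2n$. Hence at most $2n$ of its singular values exceed $\delta$. Let $F_Q^{\mathrm{har}}(\delta)$ be spanned by the corresponding left singular vectors, for all choices of $G$. The estimate and the dimension bound follow.

Each of these vectors has the form $P_Qu$ with $u\in\Hc_G(Q)$. For $v\in V(Q)$ we have $a(P_Qu,v)=a(u,v)=0$, since either $Q\subset G$ or $u$ vanishes on $Q$.
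\end{proof}

\subsection{A coefficient-adapted basis}\label{sec:adapted}

Fix $0<\delta\le1$ and a power of two $\mu\ge1$. A cube is a \emph{boundary child} if it touches the boundary of its parent. Define
\[
j(Q)=\begin{cases}j(\hat Q)+1,&\text{if $Q$ is a boundary child},\\0,&\text{otherwise, including }Q=\Ob,\end{cases}
\qquad\delta_Q=8^{-d\,j(Q)}\delta.
\]
For $Q\in\D_g$, let $\omega_Q$ be the union of the cubes of $\D_g$ contained in both $3Q$ and $\Omega_{\le Q}$. We localize with the projection $T_Q=P_{V(\omega_Q)}$. Let $\pi_Q$ be the $L^2$-projection onto piecewise constants on the mesh of size $4^{-g}/\mu$, and put
\[
V^0(Q)=V(Q)\cap\ker\pi_Q,\qquad F_Q^{\mathrm{mean}}=X_Q\ominus\{w\in X_Q:\pi_QT_Qw=0\}.
\]
Then $\dim F_Q^{\mathrm{mean}}\le(3\mu)^d$. Moreover $F_Q^{\mathrm{mean}}\perp V^0(Q)$, because $T_Q$ is the identity on $V(Q)$.

We now choose spaces $F_Q\subset X_Q$ from coarse to fine. Set $F_{\Ob}=\{0\}$, and $F_Q=X_Q$ for $Q\in\D_{g^*}$. For intermediate cubes, set
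\begin{equation}\label{eq:FQ}
F_Q=F_Q^{\mathrm{har}}(\delta_Q)+F_Q^{\mathrm{mean}}+\begin{cases}P_QF_{\hat Q},&\text{if $Q$ is a boundary child},\\\{0\},&\text{otherwise}.\end{cases}
\end{equation}
Since $V^0(Q)\subset V^0(\hat Q)\cap X_Q$, induction gives
\begin{equation}\label{eq:FV}
F_Q\perp V^0(Q)\qquad\text{for intermediate }Q.
\end{equation}
For every cube of a generation $g<g^*$, define
\[
W_Q=F_Q^\perp\cap\bigoplus_{Q'\text{ child of }Q}F_{Q'}\ \subset X_Q.
\]
The family $\B$ consists of the functions $T_Qw$, where $Q$ runs through these cubes and $w$ through an orthonormal basis of $W_Q$.

The inequalities $\dim W_Q\ge\sum_{Q'}\dim F_{Q'}-\dim F_Q$ telescope to
\begin{equation}\label{eq:enough}
\#\B\ge\sum_{Q\in\D_{g^*}}\dim X_Q=\dim V_h.
\end{equation}
On the other hand, no generation contains too many functions.

\begin{lemma}\label{lem:count}
Let $n=\mu^d+(\Lambda\log(e/\delta))^{d-1}$. The generations $0,\dots,g$ contribute at most $C_1n\,4^{dg}$ functions to $\B$.
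\end{lemma}

\begin{proof}
We have $\log(e/\delta_Q)\le C(1+j(Q))\log(e/\delta)$, and the recursion \eqref{eq:FQ} goes back at most $j(Q)$ steps. Hence $\dim F_Q\le C(1+j(Q))^dn$ for every cube. A fraction $1-2^{-d}$ of the children of a cube are boundary children. Thus at most $(1-2^{-d})^i4^{dg}$ cubes in $\D_g$ have $j(Q)\ge i$, and
\begin{equation}\label{eq:moments}
\sum_{Q\in\D_g}(\dim F_Q)^p\le Cn^p4^{dg}\qquad\text{for }p=1,2.
\end{equation}
Now use $\dim W_Q\le\sum_{Q'}\dim F_{Q'}$ and sum over the generations.
\end{proof}

\subsection{Behavior of the associated stiffness matrix}

The next estimate is the central one. Its constant does not depend on the number of generations.

\begin{lemma}\label{lem:gram}
The stiffness matrix of the family $\B$ from Section~\ref{sec:adapted} satisfies $\|\St-\mathbf I\|_2\le C_2\delta$.
\end{lemma}

\begin{proof}
Let $w\in W_Q$ and $w'\in W_R$ be unit vectors. Write $\psi=T_Qw$, $\psi'=T_Rw'$ and $r=w-\psi$. All these functions have norm at most one.

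\emph{Step 1: localization error.} The function $r$ vanishes outside $\Omega_{\le Q}$ and is orthogonal to $V(\omega_Q)$, so it is $Q$-harmonic. For intermediate $Q$, Lemma~\ref{lem:F} gives $\|r\|_a^2=a(r,w)\le\delta_Q\|r\|_a$. For $Q=\Ob$ we have $r=0$. Thus
\begin{equation}\label{eq:loc}
\|w-\psi\|_a\le\delta_Q,\qquad\|w'-\psi'\|_a\le\delta_R.
\end{equation}
Distinct spaces $W_Q$ of one generation are orthogonal. Hence the block $(Q,R)$ of $\St-\mathbf I$ has norm at most $2\delta$ when $Q$ and $R$ belong to the same generation.

From now on let $Q\in\D_g$ and $R\in\D_{g+i}$ with $i\ge1$. Let $S\in\D_{g+1}$ be the cube containing $R$. Both $R$ and $S$ are intermediate. Since $w$ is a sum of elements of the spaces $F_{Q'}$ with $Q'\in\D_{g+1}$, we have $P_Sw\in F_S$.

\emph{Step 2: $R$ does not touch $\partial S$.} Then $3R\subset S$. Moreover $\pi_R\psi'=0$, because $w'\perp F_R^{\mathrm{mean}}$. Hence $\psi'\in V^0(S)\subset X_S$. If $S\not\subset\omega_Q$, then $\psi$ vanishes on $S$. If $S\subset\omega_Q$, then \eqref{eq:FV} gives
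\[
a(\psi,\psi')=a(w,\psi')=a(P_Sw,\psi')=0.
\]
In both cases $a(\psi,\psi')=0$.

\emph{Step 3: $R$ touches $\partial S$.} Every cube $R'$ with $R\subset R'\subsetneq S$ is then a boundary child. Thus $j(R)\ge i-1$, and \eqref{eq:FQ} gives $P_RF_S\subset F_R$. It follows that $P_Rw\in F_R$, and so $a(w,w')=0$.

We claim that $\psi$ or $r$ is $R$-harmonic. Let $G$ be the union of the cubes of $\D_{g+i}$ contained in both $3R$ and $\omega_Q$.
\begin{itemize}
\item Suppose that $3R$ and $Q$ have disjoint interiors. Then $G\subset\Omega_{<Q}$, so $a(\psi,v)=a(w,v)=0$ for $v\in V(G)$. Also $\psi$ vanishes in $3R\setminus G$. Hence $\psi\in\Hc_G(R)$.
\item Otherwise $3R\subset3Q$. The cubes of $\D_{g+i}$ in $3R$ that are not in $G$ then lie outside $\Omega_{\le Q}$, so $r$ vanishes on them. Also $r\perp V(\omega_Q)\supset V(G)$. Hence $r\in\Hc_G(R)$.
\end{itemize}
Since $a(\psi,w')=-a(r,w')$, Lemma~\ref{lem:F} gives $|a(\psi,w')|\le\delta_R$ in both cases. Together with \eqref{eq:loc}, this yields
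\[
|a(\psi,\psi')|\le2\delta_R\le2\cdot8^{-d(i-1)}\delta.
\]

\emph{Step 4: summation.} For $i\ge0$, the block of $Q\in\D_g$ and $R\in\D_{g+i}$ vanishes unless $R\subset5Q$. For fixed $i$, there are at most $5^d4^{di}$ such cubes $R$ for each $Q$, and at most $5^d$ such cubes $Q$ for each $R$. The norm of a symmetric block matrix is at most the largest row sum of its block norms. Therefore
\[
\|\St-\mathbf I\|_2\le2\cdot5^d\delta\Big(1+\sum_{i\ge1}8^{-d(i-1)}(4^{di}+1)\Big)=C_2\delta.\qedhere
\]
\end{proof}

It remains to choose the parameters and to assign the generations to levels.

\begin{theorem}\label{thm:upper}
There are $C_*,c_*>0$ and $\ell_0\in\mathbb N$, depending only on $d$, with the following property. Let $\Lambda$ be as in \eqref{eq:Lambda}, and let $m^{d/(d-1)}\ge C_*\Lambda$. Then $m\ge2^{\ell_0}$, and there is a complete $m$-local hierarchical basis with
\begin{equation}\label{eq:zeta}
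\|\St-\mathbf I\|_2\le\zeta:=\exp\big(-c_*m^{d/(d-1)}/\Lambda\big)\le\tfrac12.
\end{equation}
In particular, $\kappa(\St)\le3$. Moreover, $\Pi_{\ell-\ell_0}\varphi=0$ for all $\varphi\in\B_\ell$ with $\ell>\log_2m$.
\end{theorem}

\begin{proof}
Put $x=m^{d/(d-1)}/\Lambda$ and $k=\lfloor\log_2m\rfloor$. Choose $\ell_0\ge1$ with $C_12^{-d\ell_0}\le\frac12$, and $c_1>0$ with $C_1c_1^{d-1}\le2^{-d-1}$. Set
\[
\mu=2^{k-\ell_0},\qquad\delta=\exp(1-c_1x),\qquad c_*=c_1/2.
\]
Recall that $\Lambda\ge1$. If $C_*$ is large enough, then $k\ge\ell_0$, $\delta\le1$ and $C_2\delta\le\zeta\le\frac12$. Lemma~\ref{lem:gram} gives \eqref{eq:zeta}, so $\B$ is linearly independent. By \eqref{eq:enough}, it is a basis of $V_h$.

Assign the functions of generation $g$ to level $\ell=2g+k$. Our parameters satisfy
\[
C_1n\le\tfrac12\,2^{dk}+\tfrac12(m/2)^d\le2^{dk},
\]
so Lemma~\ref{lem:count} gives condition (i). A function of $Q\in\D_g$ is supported within distance $\frac32\,4^{-g}\le mH_{\ell-1}$ of the center of $Q$, which gives condition (ii). Finally, $\pi_Q=\Pi_{\ell-\ell_0}$ annihilates the functions of $Q$ whenever $g\ge1$.
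\end{proof}

\begin{remark}\label{rem:distribution}
HSLOD attaches exactly $2^d-1$ functions to each patch. The basis of Theorem~\ref{thm:upper0} can be arranged in this way on the levels $1,\dots,J-1$, since $\dim Z_Q$ is $2^d-1$ times the number of elements of $\T_{\ell-1}$ in $Q$. The basis of Theorem~\ref{thm:upper} need not be evenly distributed, because it may place more functions near the faces of coarse cubes. By \eqref{eq:moments} with $p=2$, its block $\St_{\ell\ell}$ nevertheless has at most $Cn^24^{dg}\le Cm^dN_\ell$ nonzero entries, the same order as for HSLOD.
\end{remark}

\section{Optimal conditioning and operator compression}\label{sec:optimal}

We first extend the upper bounds to smaller patches by regularizing the coefficient. We then describe the compressed solution operator that results from Theorem~\ref{thm:upper}.

\subsection{The optimal condition numbers}

Define
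\[
\kappa^*(m,\beta,h)=\sup_{\Ab}\ \inf_{\B}\ \kappa(\St),
\]
where $\Ab$ ranges over the symmetric coefficients satisfying \eqref{eq:contrast} and $\B$ over the complete $m$-local hierarchical bases of $V_h$. Let $\kappa^*_0(m,\beta,h)$ be the same quantity with $\B$ restricted to bases with vanishing means.

\begin{theorem}\label{thm:main}
There is $m_0$, depending only on $d\ge2$, such that for all $\beta\ge1$, $m\ge m_0$ and $h\le2^{-13}m^{-d/(d-1)}$,
\begin{align*}
c\Big(1+\frac\beta{m^{2d/(d-1)}}\Big)&\le\kappa^*(m,\beta,h)\le C\Big(1+\frac\beta{m^{2d/(d-1)}}\Big),\\
c\Big(1+\frac\beta{m^2}\Big)&\le\kappa_0^*(m,\beta,h)\le C\Big(1+\frac\beta{m^2}\Big).
\end{align*}
The upper bounds do not need the restriction on $h$. The lower bounds hold already for scalar coefficients with values in $\{1,\beta\}$.
\end{theorem}

\begin{proof}
The lower bounds follow from $\kappa(\St)\ge1$ and from Theorems~\ref{thm:lower} and~\ref{thm:lower0} with $\varepsilon=h$ and $\gamma=1$.

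For the upper bounds, let $x=m^{d/(d-1)}/C_*$ in the first case and $x=m/C_0$ in the second. Choose $m_0$ so that $x^2\ge2$. With $\tau=2\beta/x^2$, define
\[
\tilde\Ab=\frac{\Ab+\tau\mathbf I}{1+\tau}.
\]
This coefficient satisfies \eqref{eq:contrast} with contrast $(\beta+\tau)/(1+\tau)\le1+\beta/\tau\le x^2$. Theorem~\ref{thm:upper} or Theorem~\ref{thm:upper0}, respectively, provides a basis whose condition number for $\tilde\Ab$ is at most $3$. Since $\tilde\Ab\le\Ab\le(1+\tau)\tilde\Ab$, its condition number for $\Ab$ is at most $3(1+\tau)$.
\end{proof}

\begin{remark}\label{rem:window}
For a fixed geometry, the gap between the two classes can be arbitrarily large. Consider the coefficient \eqref{eq:channel} with $\varepsilon$ small, and let
\[
(C_*/\varepsilon)^{(d-1)/d}\le m\le2^{-7}/\varepsilon.
\]
For every $\beta$, Theorem~\ref{thm:upper} with $\Lambda=\varepsilon^{-1}$ gives a complete $m$-local basis with $\kappa(\St)\le3$. Every complete $m$-local basis with vanishing means has $\kappa(\St)\ge c\beta/m^2$. By Theorem~\ref{thm:lower}, the left end of this range cannot be lowered by more than a constant factor.
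\end{remark}

\subsection{Compression without inversion}

In \cite[Section~4]{HSLOD}, the compressed operator is obtained by discarding the off-diagonal blocks of $\St$, inverting the diagonal blocks approximately, and thresholding. For the basis of Theorem~\ref{thm:upper}, the identity matrix can replace the outcome of these three steps. Let $u_h\in V_h$ be the finite element solution of \eqref{eq:pde}, and define
\[
\mathcal S_\ell f=\sum_{\varphi\in\B_0\cup\dots\cup\B_\ell}(f,\varphi)_{L^2(\Omega)}\,\varphi.
\]
This sum has at most $N_\ell$ terms.

\begin{theorem}
Assume \eqref{eq:contrast} and $m^{d/(d-1)}\ge C_*\Lambda$. Let $\B$, $\zeta$ and $\ell_0$ be as in Theorem~\ref{thm:upper}. For every $\ell\ge\log_2m$ and $f\in L^2(\Omega)$,
\[
\|u_h-\mathcal S_\ell f\|_a\le2^{\ell_0}H_\ell\,\|f-\Pi_{\ell-\ell_0}f\|_{L^2(\Omega)}+\zeta\,\|u_h\|_a.
\]
\end{theorem}

\begin{proof}
Since $\B$ is a basis of $V_h$, the self-adjoint map $u\mapsto\sum_{\varphi\in\B}a(u,\varphi)\varphi$ has the same eigenvalues as $\St$. Hence $v=\sum_{\varphi\in\B}(f,\varphi)_{L^2(\Omega)}\varphi$ satisfies $\|u_h-v\|_a\le\zeta\|u_h\|_a$.

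We have $v-\mathcal S_\ell f=v_{>\ell}$ and $\Pi_{\ell-\ell_0}v_{>\ell}=0$. If $\mathbf c$ is the coefficient vector of $v_{>\ell}$, the Poincar\'e inequality gives
\[
\tfrac23\|v_{>\ell}\|_a^2\le\|\mathbf c\|_2^2=(f-\Pi_{\ell-\ell_0}f,v_{>\ell})_{L^2(\Omega)}\le\frac{H_{\ell-\ell_0}}\pi\|f-\Pi_{\ell-\ell_0}f\|_{L^2(\Omega)}\|v_{>\ell}\|_a.
\]
The triangle inequality completes the proof.
\end{proof}

For $f\in H^1(\Omega)$, the first term is of order $H_\ell^2$, as for HSLOD. Thus the vanishing means need only be relaxed by a fixed number of levels to improve the conditioning, and the approximation order is retained.

\section{Conclusion}

High-contrast channels force ill conditioning on every local hierarchical basis whose patches are too small. With the vanishing means used by gamblets and HSLOD, the optimal worst-case condition number on sufficiently fine meshes is of order $1+\beta/m^2$. Without them it is of order $1+\beta/m^{2d/(d-1)}$. In neither class does a patch order growing like $\log\beta$ give bounded condition numbers for all coefficients.

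Three questions remain open. Our constructions use global projections, and we have not shown that they can be computed at the cost of local problems. Below the thresholds of Section~\ref{sec:upper}, our bases have optimal worst-case condition numbers, but we do not claim that their levels are quasi-orthogonal. Finally, we do not know whether the order $1+\beta/m^{2d/(d-1)}$ can be attained with exactly $2^d-1$ functions on every patch.

\appendix
\section{Proof of Lemma~\ref{lem:layers}}\label{app}

We adapt the argument of \cite{LW,HMP} to finite element functions and to Dirichlet conditions on unions of cubes.

Let $s$ be the side of $Q$, let $k\ge\varepsilon^{-1}$ be a power of two, and put $t=s/(2k)\le\varepsilon$. We define closed sets $D_0\subset\dots\subset D_k$ as follows.
\begin{itemize}
\item If $\Hc=\Hc_G(Q)$, let $D_i=(2+i/k)Q$.
\item If $\Hc=X_Q$, let $D_i$ be the closure of $\mathbb R^d\setminus(2-i/k)Q$.
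\end{itemize}
Then $D_0=\overline D$. Each layer $L_i=D_i\setminus D_{i-1}$ consists, up to boundaries, of at most $q=2d(6k)^{d-1}$ cubes of the grid of size $t$.

Suppose that $u\in\Hc$, and that $v\in V_h$ vanishes outside $D_k$ and on every fine element on which $u$ vanishes. Then $v\in V(G)$ in the first case and $v\in V(\Omega_{<Q})$ in the second. In both cases,
\begin{equation}\label{eq:test}
a(u,v)=0.
\end{equation}

If $t<h$, then $\partial(2Q)$ is a union of fine faces and contains at most $q$ fine nodes. If $u$ vanishes at these nodes, we may take $v=u$ in $D_0$ and $v=0$ elsewhere. This gives $\|u\|_{a,D_0}=0$ on a subspace of codimension at most $q$.

Now let $t\ge h$. Let $\eta_i$ be the $\mathcal Q_1$ function on the grid of size $t$ with value one at the nodes in $D_{i-1}$ and zero at all other nodes. Suppose that $u\in\Hc$ has mean zero on each cube of $L_i$. The function $v=I_h(\eta_iu)$ equals $u$ in $D_{i-1}$, vanishes outside $D_i$, and is admissible in \eqref{eq:test}. On each cube $K$ of $L_i$, \eqref{eq:interp} and the Poincar\'e inequality give $\|\nabla v\|_{L^2(K)}\le C\|\nabla u\|_{L^2(K)}$. Since $t\le\varepsilon$, this implies $\|v\|_{a,K}\le C_3\sqrt\Gamma\|u\|_{a,K}$. Therefore
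\[
\|u\|_{a,D_{i-1}}^2=-a_{L_i}(u,v)\le C_3\sqrt\Gamma\,\|u\|_{a,L_i}^2,
\]
and hence
\begin{equation}\label{eq:step}
\|u\|_{a,D_{i-1}}^2\le\vartheta\,\|u\|_{a,D_i}^2,\qquad\vartheta=\frac{C_3\sqrt\Gamma}{1+C_3\sqrt\Gamma}\le\exp(-c/\sqrt\Gamma).
\end{equation}
For each $i$, this holds on a subspace of $\Hc$ of codimension at most $q$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $a_{D_0}$ relative to $a$ on $\Hc$. If $\dim\Hc<2q$ or $\lambda_{2q}=0$, then $a_{D_0}$ vanishes on a subspace of codimension less than $2q$. Otherwise, let $\mathbf G_i$ be the Gram matrix of the first $2q$ orthonormal eigenvectors with respect to $a_{D_i}$. Then $0<\mathbf G_0\le\dots\le\mathbf G_k\le\mathbf I$.

By \eqref{eq:step} and the min-max principle, at least $q$ eigenvalues of $\mathbf G_i^{-1}\mathbf G_{i-1}$ are at most $\vartheta$. The others are at most one. Thus $\det\mathbf G_{i-1}\le\vartheta^q\det\mathbf G_i$, and
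\[
\lambda_{2q}^{2q}\le\det\mathbf G_0\le\vartheta^{kq}.
\]
In all cases, $\|u\|_{a,D_0}\le\exp(-ck/\sqrt\Gamma)\|u\|_a$ on a subspace of codimension at most $2q=4d(6k)^{d-1}$. The lemma follows by choosing $k$ as the smallest power of two above $C\Lambda\log(e/\delta)$, with $C\ge1$ sufficiently large.\qed

\begin{thebibliography}{99}\small

\bibitem{Alp} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24, 1993.

\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9, 2011.

\bibitem{BSSS} P.~Bastian, R.~Scheichl, L.~Seelinger, and A.~Strehlow. Multilevel spectral domain decomposition. arXiv:2106.06404, 2021.

\bibitem{CEL} E.~T. Chung, Y.~Efendiev, and W.~T. Leung. Constraint energy minimizing generalized multiscale finite element method. \emph{Comput. Methods Appl. Mech. Engrg.}, 339, 2018.

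\bibitem{FP} M.~Feischl and D.~Peterseim. Sparse compression of expected solution operators. \emph{SIAM J. Numer. Anal.}, 58, 2020.

\bibitem{GE} J.~Galvis and Y.~Efendiev. Domain decomposition preconditioners for multiscale flows in high-contrast media. \emph{Multiscale Model. Simul.}, 8, 2010.

\bibitem{HSLOD} J.~C. Garay, H.~Mohr, D.~Peterseim, and C.~Zimmer. Hierarchical super-localized orthogonal decomposition method. arXiv:2407.18671, 2024.

\bibitem{HMP} M.~Hauck, C.~Ma, and D.~Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

\bibitem{HP} M.~Hauck and D.~Peterseim. Super-localization of elliptic multiscale problems. \emph{Math. Comp.}, 92, 2023.

\bibitem{Jin} K.~Jin. Local approximation widths for elliptic equations with measurable coefficients. Manuscript, 2026; cited in \cite{HMP}.

\bibitem{KPY} R.~Kornhuber, D.~Peterseim, and H.~Yserentant. An analysis of a class of variational multiscale methods based on subspace decomposition. \emph{Math. Comp.}, 87, 2018.

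\bibitem{KY} R.~Kornhuber and H.~Yserentant. Numerical homogenization of elliptic multiscale problems by subspace decomposition. \emph{Multiscale Model. Simul.}, 14, 2016.

\bibitem{LW} P.~Li and J.~Wang. Counting dimensions of $L$-harmonic functions. \emph{Ann. of Math. (2)}, 152, 2000.

\bibitem{MP} A.~M{\aa}lqvist and D.~Peterseim. Localization of elliptic multiscale problems. \emph{Math. Comp.}, 83, 2014.

\bibitem{Owh} H.~Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. \emph{SIAM Rev.}, 59, 2017.

\bibitem{PS} D.~Peterseim and R.~Scheichl. Robust numerical upscaling of elliptic multiscale problems at high contrast. \emph{Comput. Methods Appl. Math.}, 16, 2016.

\bibitem{SSO} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.}, 19, 2021.

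\bibitem{SDH} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. \emph{Numer. Math.}, 126, 2014.

\bibitem{TW} J.~Tausch and J.~White. Multiscale bases for the sparse representation of boundary integral operators on complex geometry. \emph{SIAM J. Sci. Comput.}, 24, 2003.

\bibitem{Wil} J.~Willems. Robust multilevel methods for general symmetric positive definite operators. \emph{SIAM J. Numer. Anal.}, 52, 2014.

\bibitem{Ye} C.~Ye. An order-one lower bound on the error of scalable generalized multiscale finite element space constructions. arXiv:2607.13888, 2026.

\end{thebibliography}
\end{document}
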